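# The Price of Determinism in Nonlinear Estimation with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a mean-square estimation guarantee, obtained for channels that deliver measurements at random with rates $\lambda_i$, can be turned into a deterministic reading schedule. For a globally Lipschitz system with $n$ states whose guarantee is exponential and has linear disturbance gain, the rates $1-(1-\lambda_i)^{n/2}$ suffice, provided the scheduler uses past readings. The resulting error bound holds for every disturbance sequence, with almost linear gain. Taking the decay rate into account gives a relative-entropy rate region, which for $n\ge2$ is exact over this class, up to its boundary. When the guarantee is a polytopic Riccati-type matrix inequality, $n$ can be replaced by the number $d$ of scheduled scalar outputs. The stochastic rates are then enough if $d\le2$, and in general they are not if $d\ge3$. Schedules fixed in advance may need rates arbitrarily close to one, even for a single scalar output.

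## I. Introduction

Measurements become intermittent either because a channel loses them or because an estimator saves resources by not requesting them. Random losses are the easier case to analyze, since averaging over them leads to linear matrix inequalities (LMIs). A designer who controls the channels, however, usually wants a fixed budget and an error bound that holds on every run. It is therefore natural to certify a set of random arrival rates first, and then to look for a deterministic schedule with those rates.

Maer et al. [1] take this route for a nonlinear system observed over two channels. They extend the linear analysis of [2], [3] to Jacobians in a polytope, select rates $\lambda_i$ that satisfy their LMIs, and read channel $i$ with period $\lfloor1/\lambda_i\rfloor$. They do not prove that the guarantee survives the last step. Our objective is to determine at which rates it can be made to survive, over all deterministic schedulers and all estimators.

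For linear plants, random sensor selection was studied in [4] and deterministic scheduling in [5], [6]. Boundedness is cheap there: occasional bursts of readings suffice for a detectable plant at any positive rate. For nonlinear plants, [7] analyzes the extended Kalman filter (EKF) under random losses, and [8] gives necessary conditions on the loss probability. Sample-based detectability [9] characterizes estimation from given sets of sampling times. Event-triggered observers [10] let the sensor see a measurement before deciding whether to send it. Here, the decision is made without seeing it. We know of no earlier result that converts a stochastic guarantee into a deterministic schedule for nonlinear systems, or that quantifies the cost of doing so.

Our first contribution is such a conversion for globally Lipschitz systems (Theorem 1). Suppose that the root-mean-square error under independent Bernoulli arrivals decays like $\alpha^k$, with linear disturbance gain. Let $\pi_i=1-(1-\lambda_i)^{d/2}$, where $d$ is the state dimension. A deterministic feedback scheduler then exists at all positive rates $\rho_i$ such that

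$$
I_d(\rho):=\sum_i \mathrm{KL}\big(\min\{\rho_i,\pi_i\}\,\|\,\pi_i\big)<d\log\frac1\alpha . \tag{1}
$$

Here $\mathrm{KL}$ is the relative entropy between two Bernoulli laws. If the polytopic LMI is assumed instead, the same conclusion holds with $d$ equal to the number of scheduled scalar outputs.

Second, we prove converses. For $d\ge2$, whenever (1) is strictly reversed, there is a system on $\mathbb R^d$ that has the mean-square guarantee and defeats every deterministic scheduler (Theorem 2). Under the LMI, the exponent $d/2$ cannot be improved as $\lambda\to1$ (Theorem 3). We also find the condition that periodic schedules need (Proposition 1).

The scheduler borrows several ideas: the method of conditional expectations [11], a quadratic penalty for enforcing rates [12], and weighted voting [13]. Its voting step is closest to the deterministic learner of [14]. The LMI case uses a comparison theorem of Mourtada [15].

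Section II extracts two deterministic consequences of the stochastic guarantee. Section III constructs the scheduler, Section IV proves the converses, and Section V concludes.

## II. Analysis of Stochastic-Arrival Guarantees

Consider the system

$$
x_{k+1}=f(x_k,u_k)+w_k,\qquad y_{k,i}=h_i(x_k)+v_{k,i},\quad i=0,\dots,m,
$$

with $x_k\in\mathbb R^n$ and known inputs $u_k$. The maps $f(\cdot,u)$ and $h_i$ are $\Lambda$-Lipschitz, with $\Lambda\ge2$. Norms are Euclidean, and $\delta_k$ is the largest of $|w_k|,|v_{k,0}|,\dots,|v_{k,m}|$.

Channel 0, which may be absent, is always received. At time $k$, a subset $\gamma_k$ of $[m]=\{1,\dots,m\}$ is also received. The *data* at time $k$ consist of a guess $\hat x_0$ and of the inputs, sets $\gamma_j$ and received values at times $j<k$. A *deterministic policy* maps the data to $\gamma_k$ and to an estimate $\hat x_k$. A *run* is a choice of $x_0$ and of the disturbances, together with the resulting trajectory.

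Fix $\lambda_i\in(0,1)$ and $\alpha\in(0,1)$. A Bernoulli($\lambda$) set contains each $i\in[m]$ independently with probability $\lambda_i$, and $p_\gamma$ denotes its law. Define

$$
a_i=(1-\lambda_i)^{-1/2},\qquad a(E)=\prod_{i\in E}a_i,\qquad \bar a=a([m]).
$$

Such a set avoids $E\subset[m]$ with probability $a(E)^{-2}$. For a sequence $\mathbf E=(E_j)$, write $a(\mathbf E)=\prod_ja(E_j)$.

We consider two forms of the stochastic guarantee. Either one will be enough.

**Assumption (MS).** There is a constant $c$ with the following property. For all $\hat x_0$ and $R,\delta\ge0$, some estimator achieves, under i.i.d. Bernoulli($\lambda$) sets $\gamma_k$,

$$
\big(\mathbb E|x_k-\hat x_k|^2\big)^{1/2}\le c(\alpha^kR+\delta)\qquad\forall k,
$$

for all inputs, all $|x_0-\hat x_0|\le R$, and all deterministic disturbances with $\delta_j\le\delta$. In this case, set $d=n$.

**Assumption (LMI).** The outputs are linear, $h_i(x)=C_ix$. Every increment has the form $f(x,u)-f(x',u)=A(x-x')$ for some $A\in\mathrm{Co}(\mathcal A_j)$, a fixed polytope. There are $X>0$ and gains $K_{j,\gamma}$ such that

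$$
\sum_{\gamma\subset[m]}p_\gamma(\mathcal A_j+K_{j,\gamma}C_\gamma)X(\mathcal A_j+K_{j,\gamma}C_\gamma)^T\le\alpha^2X\qquad\forall j, \tag{2}
$$

where $C_\gamma$ stacks the $C_i$ with $i\in\gamma\cup\{0\}$. In this case, let $d\ge1$ be the total number of rows of $C_1,\dots,C_m$.

**Remark 1.** For $m=2$, (2) is the noise-free part of the condition in [1, Thm. 3(2)], imposed at the vertices. It corresponds to the LMI of [1, Prop. 1] once the block for $\gamma=\emptyset$, which is missing from the printed matrix, is restored. The increment condition holds when $f$ is $C^1$ with Jacobians in the polytope.

Under (LMI), change coordinates so that $X=I$. Let $\Pi_E$ be the orthogonal projection onto $\bigcap_{i\notin E}\ker C_i$, where $i$ ranges over $0,\dots,m$. Then $\Pi_E-\Pi_\emptyset$ is an orthogonal projection of rank at most $d$. We claim that, for every $A$ in the polytope,

$$
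|A\Pi_Ee|^2\le\alpha^2\big(|\Pi_\emptyset e|^2+a(E)^2|(\Pi_E-\Pi_\emptyset)e|^2\big). \tag{3}
$$

Indeed, $(A+KC_\gamma)(A+KC_\gamma)^T\ge A\Pi_{[m]\setminus\gamma}A^T$. Also, $\Pi_{[m]\setminus\gamma}\ge\Pi_\emptyset$ always, and $\Pi_{[m]\setminus\gamma}\ge\Pi_E$ when $\gamma\cap E=\emptyset$. So (2) gives $\|\mathcal A_jS\|\le\alpha$ for $S=\Pi_\emptyset+a(E)^{-1}(\Pi_E-\Pi_\emptyset)$. By convexity $\|AS\|\le\alpha$, which implies (3).

The first lemma says that two trajectories can separate only by showing a difference in their outputs.

**Lemma 1.** *Under (MS) or (LMI), there is $c_1\ge1$ with the following property. Let $x,x'$ be trajectories with the same inputs and with process disturbances of norm at most $\epsilon$. Let $E_0,\dots,E_{k-1}\subset[m]$, and suppose $|h_i(x_j)-h_i(x'_j)|\le\epsilon$ for all $j<k$ and $i\notin E_j$, including $i=0$. Then*

$$
|x_k-x'_k|\le c_1a(\mathbf E)\big(\alpha^k|x_0-x'_0|+\epsilon\big).
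$$

*Proof.* Under (MS), take $\hat x_0=x_0$, $R=|x_0-x'_0|$ and $\delta=\epsilon$. Give $x$ no measurement noise. Give $x'$ the noise $h_i(x_j)-h_i(x'_j)$ for $i\notin E_j$, and zero otherwise. With probability $a(\mathbf E)^{-2}$, every $\gamma_j$ avoids $E_j$, and then the two estimates coincide. Minkowski's inequality gives $|x_k-x'_k|/a(\mathbf E)\le2c(\alpha^kR+\epsilon)$.

Under (LMI), the difference $e_j=x_j-x'_j$ satisfies $|(I-\Pi_{E_j})e_j|=O(\epsilon)$. By (3), $|e_{j+1}|\le\alpha a(E_j)|e_j|+O(\epsilon)$. Iterating proves the claim. ∎

The second lemma counts how many trajectories can share a pattern $\mathbf E$. This is where the dimension enters.

**Lemma 2.** *Assume (MS) or (LMI), and let $\nu\in(\alpha,1)$. There is $c_2$ such that the following holds for every $L$ and every $\kappa$ that is large enough in terms of $L$.*

*Fix the inputs, $b>0$, and $E_0,\dots,E_{L-1}$. Let $\mathcal T$ be a family of trajectories with $|w_j|\le b/\kappa$, any two of which satisfy $|x_0-x'_0|\le2b$ and $|h_i(x_j)-h_i(x'_j)|\le2b/\kappa$ for $i\notin E_j$. Then their endpoints $x_L$ are covered by at most $c_2(1+g^d)$ balls of radius $\nu^Lb$, where $g=(\alpha/\nu)^La(\mathbf E)$.*

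*Proof.* Under (MS), take $\kappa\ge(\bar a/\nu)^L$. By Lemma 1, the endpoints have diameter at most $2c_1(g+1)\nu^Lb$. Hence $(1+4c_1(g+1))^n$ balls suffice.

Under (LMI), consider the rescaled Wills functional of a bounded set $S\subset\mathbb R^n$,

$$
V(S)=\int_{\mathbb R^n}e^{-\mathrm{dist}(x,S)^2/2}\,dx .
$$

We use three properties of $V$.

1. $V(F(S))\le V(S)$ for every 1-Lipschitz map $F:S\to\mathbb R^n$. This is [15, Thm. 4.1].
2. $V(DS)\le\det D\cdot V(S)$ for symmetric $D\ge I$, by a change of variables.
3. $S$ is covered by $O(V(S))$ balls of radius $1/2$, as one sees from a maximal $1/2$-separated subset.

Fix $x^\circ\in\mathcal T$ and set $F_j(x)=f(x_j^\circ+\Pi_{E_j}(x-x^\circ_j),u_j)$. Let $S_0$ be the ball of radius $2b$ around $x^\circ_0$, and let $S_{j+1}=F_j(S_j)$. Trajectories in $\mathcal T$ satisfy $|x_{j+1}-F_j(x_j)|=O(b/\kappa)$. For large $\kappa$, their endpoints therefore lie within $\nu^Lb/2$ of $S_L$.

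Choose $s_j\in[1,a(E_j)]$ with $\alpha^L\prod_js_j=\min\{\nu^L,\alpha^La(\mathbf E)\}$. By (3),

$$
|F_j(x)-F_j(x')|\le\alpha s_j|D_j(x-x')|,\qquad D_j=I+\Big(\frac{a(E_j)}{s_j}-1\Big)(\Pi_{E_j}-\Pi_\emptyset).
$$

Put $t_0=b$ and $t_{j+1}=\alpha s_jt_j$. The first two properties give

$$
V(S_{j+1}/t_{j+1})\le(a(E_j)/s_j)^d\,V(S_j/t_j).
$$

So $V(S_L/t_L)=O(\max\{1,g\}^d)$, with a constant depending only on $n$. Since $t_L\le\nu^Lb$, the third property finishes the proof. ∎

## III. Multi-Channel Scheduling

Fix rates $\rho\in(0,1]^m$ that satisfy (1). Choose $r_i\in(0,\pi_i]$ with $r_i<\rho_i$, and $\nu\in(\alpha,1)$, so that

$$
H:=\sum_i\mathrm{KL}(r_i\|\pi_i),\qquad \Delta:=d\log(\nu/\alpha)-H>0 .
$$

Define

$$
\theta=\min\Big\{\frac12,\frac{\Delta}{2m(\bar a^d+1)}\Big\},\qquad c_3=6c_2+4,\qquad \mu=\nu^{1/16}.
$$

None of these constants depends on $L$, which is a large integer chosen below. Time is divided into *windows* $[lL,(l+1)L)$. Put $\eta=L^{-1/2}$, and take $\kappa\ge6\Lambda^L$ large enough for Lemma 2. Let $Z\ge2$ be a number of balls of radius $\nu^L$ that suffices to cover a ball of radius $2\Lambda^L$.

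The discounted size of a run is

$$
N_k=\max\Big\{\mu^k|x_0-\hat x_0|,\ \max_{j<k}\mu^{k-j}\delta_j\Big\}.
$$

The estimate $\hat x_k$ is the endpoint of a run that minimizes $N_k$ among all runs consistent with the data. A minimizer exists by compactness.

The scheduler keeps a countable list of *candidates*, which is initially empty. Each has a center $z$, a radius $b$, a weight $p$ and a multiplier $\chi$. Its *$i$-gate* is the closed ball of radius $\kappa b/2$ around $h_i(z)$. Write $P=\sum p$ and $W=\sum p\chi$. All free choices are resolved by a fixed rule.

**Algorithm 1.**

*At the start of each window,* add for every $s\in\mathbb Z$ a candidate with center $\hat x_k$, radius $\kappa^{2s}$ and weight $1/(8(1+s^2))$. These weights sum to less than $1/2$. Set every $\chi$ to 1, and set $Q=0\in\mathbb R^m$.

*At each time $k$:*

1. **References.** For each $i\in[m]$, start with no reference points. While some $y$ exists such that the candidates whose $i$-gate contains $y$ but no reference have $\sum p\chi>\theta W$, make $y$ a reference for channel $i$. This produces at most $1/\theta$ references. For each candidate, let $E$ be the set of channels $i\in[m]$ whose gate contains no reference.

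2. **Plan.** Define
$$
G(\gamma)=\frac1W\sum_{\text{candidates with }E\cap\gamma=\emptyset}p\chi\,a(E)^d+m\theta\bar a^d .
$$
Choose $\gamma^*$ to minimize $\log G(\gamma)+\theta|Q+\mathbf 1_\gamma-r|^2$. Add $\mathbf 1_{\gamma^*}-r$ to $Q$.

3. **Vote.** A candidate *dissents* from $(y_1,\dots,y_m)$ if some $y_i$ lies outside its $i$-gate. If some vector has dissenters with $\sum p\le\eta$, call it $\bar y_k$, multiply their weights by $1+\eta$, and read $\gamma^*$. Otherwise raise an *alarm*: read all channels, and let $\bar y_k$ be the received vector.

4. **Update.** Delete each candidate whose gate misses a value received on a channel in $[m]$. For the others, replace $\chi$ by $\chi a(E)^d$ and $z$ by $f(z,u_k)$.

*At the end of each window,* replace every remaining candidate by two kinds of children, all of radius $\nu^Lb$.

- **Regular children**, each of weight $p/c_3$. Consider the trajectories over the window that start within $b$ of the candidate's initial center, have $|w_k|\le b/\kappa$ and $|h_0(x_k)-y_{k,0}|\le b/\kappa$, and keep $h_i(x_k)$ within $b/\kappa$ of every reference in its $i$-gate. Cover their endpoints as in Lemma 2. This takes at most $c_2(1+(\alpha/\nu)^{dL}\chi)$ children.
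- **Spare children**, each of weight $p/(c_3Z)$. These $Z$ children cover the ball of radius $2\Lambda^Lb$ around the final center.

Newly added candidates of large enough radius survive their window, so $W>0$ on every run.

**Lemma 3.** *If $L$ is large enough, then on every run each window starts with $P\le1$, and channel $i$ is read at most $\rho_iL$ times in it.*

*Proof.* Suppose a window starts with $P\le1$. A step without an alarm increases $P$ by at most $\eta^2$. An alarm decreases it by more than $\eta$. Hence $P\le2$ throughout the window, and there are at most $2\sqrt L$ alarms.

Whatever value is received on a channel $i\in\gamma^*$, the surviving candidates with $i\in E$ had $\sum p\chi\le\theta W$, by Step 1. So one step multiplies $W$ by at most $(1+\eta)G(\gamma^*)$.

A Bernoulli($\pi$) set avoids $E$ with probability $a(E)^{-d}$. Thus $\mathbb E_\pi G=1+m\theta\bar a^d$. Changing measure and using Jensen's inequality,

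$$
\mathbb E_r\log G\le H+\log\mathbb E_\pi G\le H+m\theta\bar a^d .
$$

Also, $\mathbb E_r|Q+\mathbf 1_\gamma-r|^2\le|Q|^2+m$. The minimizer $\gamma^*$ does at least as well as this average. Summing over the window gives

$$
\sum_k\log G_k(\gamma_k^*)+\theta|Q_{\rm end}|^2\le L(H+\Delta/2). \tag{4}
$$

Since $G\ge\theta$, (4) yields $|Q_{\rm end}|=O(\sqrt L)$, with a constant independent of $L$. Channel $i$ is therefore read at most $r_iL+O(\sqrt L)\le\rho_iL$ times.

If $\eta\le\Delta/2$, then (4) also yields $W_{\rm end}\le e^{L(H+\Delta)}=(\nu/\alpha)^{dL}$. The children have total weight at most

$$
\frac{(c_2+1)P_{\rm end}+c_2(\alpha/\nu)^{dL}W_{\rm end}}{c_3}\le\frac12 .
$$

So the next window also starts with $P\le1$. ∎

Next we show that the vote is usually accurate, including on channels that were not read. Put

$$
J=\lceil(mL/\theta)\log Z\rceil,\qquad \kappa'=\kappa^{2J+2}\nu^{-L},\qquad c_4=2\log(8e^3c_3).
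$$

**Lemma 4.** *Let $k_0$ be the start of a window. Let $R>0$ and $T=ML$, where the integer $M$ satisfies $M\ge\log(|\log R|+J+2)$. Suppose a run has $|x_{k_0}-\hat x_{k_0}|\le R$ and $\delta_k\le\nu^TR$ on $[k_0,k_0+T)$. Then, at all but at most $c_4M\sqrt L$ times in this interval,*

$$
|h_i(x_k)-\bar y_{k,i}|\le\kappa'\nu^{k-k_0}R\qquad\forall i\in[m].
$$

*Proof.* Consider the $J$ smallest integers $s$ with $\kappa^{2s-1}\ge R$. They satisfy $\kappa^{2s}\le\kappa^{2J+1}R$ and $1+s^2\le e^{2M}$. In window $l=0,\dots,M-1$ of the interval, the descendants of the candidate added at $k_0$ with index $s$ have radius $b=\nu^{lL}\kappa^{2s}$. The disturbances there are at most $b/\kappa$.

Call $s$ *spoiled* in a window if, at some time in it, the distance from some $h_i(x_k)$ to a reference for channel $i$ lies in $(b/\kappa,\kappa b]$. These intervals are disjoint for different $s$, and a window contains at most $mL/\theta$ references. Hence some $s$ is spoiled in at most $M/\log Z$ windows. Fix this $s$.

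Call a candidate *correct* if its ball contains the true state at the start of its window. The candidate added at $k_0$ with index $s$ is correct. After $j\le L$ steps, the center of a correct descendant is within $2\Lambda^jb$ of the true state. Its gates thus contain both $h_i(x_k)$ and $y_{k,i}$, so it is never deleted. It also has a correct spare child.

If $s$ is not spoiled in the window, the candidate has a correct regular child as well. Indeed, every reference in its $i$-gate is within $\kappa b$ of $h_i(x_k)$, and hence within $b/\kappa$. So the true trajectory belongs to the family covered by the regular children.

Follow correct descendants, using spare children only in spoiled windows. Suppose this lineage dissents from the vote $q$ times. By Lemma 3, its final weight is at most 1, so

$$
\tfrac18e^{-2M}\,c_3^{-M}\,Z^{-M/\log Z}\,(1+\eta)^q\le1 .
$$

Since $\log(1+\eta)\ge\eta/2$, we get $q\le c_4M\sqrt L$.

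At a vote from which the lineage does not dissent, $\bar y_{k,i}$ and $h_i(x_k)$ share a gate of diameter $\kappa b\le\kappa'\nu^{k-k_0}R$. At an alarm, they differ by at most $\delta_k$. ∎

Now fix $L$ large enough for Lemma 3 and for $\bar a^{2c_4/\sqrt L}\le\nu^{-1/4}$.

**Lemma 5.** *Suppose two runs have the same data at time $k_0+T$ and both satisfy the hypotheses of Lemma 4, with $M$ even. Then*

$$
|x_{k_0+T}-x'_{k_0+T}|\le6c_1^2\kappa'\nu^{T/4}R .
$$

*Proof.* The two runs produce the same vectors $\bar y_k$. Set $E_k=[m]$ at the exceptional times of either run, and $E_k=\emptyset$ otherwise. Let $a'$ and $a''$ be the values of $a(\mathbf E)$ on the two halves of the interval. Then $a'a''\le\bar a^{2c_4M\sqrt L}\le\nu^{-T/4}$.

Lemma 1 on the first half, with $\epsilon=2\kappa'R$, bounds the distance at the midpoint by $4c_1a'\kappa'R$. On the second half, with $\epsilon=2\kappa'\nu^{T/2}R$, it bounds the final distance by $6c_1^2\kappa'a'a''\nu^{T/2}R$. ∎

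We can now prove the main result.

**Theorem 1.** *Assume (MS) or (LMI), with the corresponding $d$. Let $\rho\in(0,1]^m$ satisfy (1). Then there are $L$, $\mu\in(0,1)$ and a deterministic policy with the following properties, for all inputs and on every run.*

1. *Channel $i$ is read at most $\rho_iL$ times in each window of length $L$.*
2. *For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$, independent of the inputs and the run, such that*
$$
|x_k-\hat x_k|\le K_\varepsilon\max\{N_k^{1-\varepsilon},N_k^{1+\varepsilon}\}\qquad\forall k .
$$

*In particular, the rates $\rho_i=1-(1-\lambda_i)^{d/2}$ suffice for every $\alpha<1$.*

*Proof.* Part 1 is Lemma 3. For part 2, write $\psi(N)=Ne^{\varepsilon|\log N|}$. This function is increasing, and $\psi(tN)\le t^2\psi(N)$ for $t\ge1$.

For a large constant $K$, we prove $|x_k-\hat x_k|\le K\psi(N_k)$ for all runs, by induction over the window starts $k$. The case $k=0$ is clear.

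Let $N=N_k$ for the true run, and let $x'$ be the run that defines $\hat x_k$. Its discounted size is at most $N$. If $N=0$, the runs coincide. Otherwise put $U=K\psi(N)/N\ge K$, and let $T$ be the largest multiple of $2L$ with $4(\Lambda/\nu)^T\le U$. We must show that $|x_k-x'_k|\le UN$.

If $T>k$, Lipschitz continuity gives $|x_k-x'_k|\le4(\Lambda/\mu)^kN\le UN$.

If $T\le k$, put $k_0=k-T$ and $R=\mu^{-2T}UN$. We check the hypotheses of Lemma 4 for both runs.

- Both have $N_{k_0}\le\mu^{-T}N$. By induction, their errors at $k_0$ are at most $R$.
- Their disturbances on $[k_0,k)$ are at most $\mu^{-T}N$. This is at most $\nu^TR$, because $U\nu^T\ge1$.
- We have $|\log R|\le(3/\varepsilon)\log U$, while $M=T/L$ grows linearly in $\log U$. So the condition on $M$ holds when $K$ is large.

Lemma 5 now gives $|x_k-x'_k|\le6c_1^2\kappa'\nu^{T/8}UN$. This is at most $UN$ when $K$, and hence $T$, is large.

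Finally, let $k$ be arbitrary. At the last window start, $x$ and $x'$ were both within $K\psi(\mu^{-L}N)$ of the same estimate. Propagating over fewer than $L$ steps changes only the constant. ∎

**Remark 2.** The policy needs no bound on the initial error or on the disturbances. If these are random, with uniformly bounded moments of order $q'$, then the error is dominated by a variable with uniformly bounded moments of any order $q<q'$. For Gaussian noise, this covers all orders. The reading budget still holds surely.

**Remark 3.** If $d\le2$, then $\pi_i\le\lambda_i$, and determinism requires no extra readings. Under (LMI), this covers the sensor arrangement of the experiment in [1], where one channel is always on and the other reports a planar position. Theorem 1 is an existence result: Algorithm 1 is not computationally efficient, and the estimator is not the EKF.

## IV. Tightness Results

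A policy has *rates at most $\rho$* if, on every run,

$$
\limsup_{k\to\infty}\tfrac1k\,\#\{j<k:i\in\gamma_j\}\le\rho_i\qquad\forall i\in[m].
$$

It *fails* if, with $\hat x_0=0$, the errors $|x_k-\hat x_k|$ are unbounded over all times and all disturbance-free runs with $|x_0|\le1$. The examples below have no channel 0.

### A. Building Blocks

**Lemma 6.** *Suppose the state is split into blocks $z_v$, each with a set $E_v\subset[m]$, and channel $i$ outputs the blocks with $i\in E_v$. Let $D$ multiply block $v$ by $a(E_v)$. If*

$$
|f(z,u)-f(z',u)|\le\alpha'|D(z-z')|
$$

*for some $\alpha'<\alpha$, then both (MS) and (LMI) hold.*

*Proof.* Let $S_\gamma$ be the projection onto the blocks that are not received under $\gamma$. Then $\mathbb ES_\gamma=D^{-2}$.

For (MS), overwrite the received blocks of the estimate with their measured values, and then apply $f$. The error satisfies $|e_{k+1}|\le\alpha'|DS_{\gamma_k}e_k|+O(\delta)$. By independence, $\mathbb E|DS_{\gamma_k}e_k|^2=\mathbb E|e_k|^2$, and (MS) follows.

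For (LMI), every increment equals $A(z-z')$ for some $A$ with $\|AD^{-1}\|\le\alpha'$. Enclose these matrices in a polytope on which $\|AD^{-1}\|\le\alpha$. Take $X=I$, and choose gains with $\mathcal A_j+K_{j,\gamma}C_\gamma=\mathcal A_jS_\gamma$. ∎

The next lemma cuts a cube into pieces, losing only a constant factor however many pieces there are. Put $\sigma=1/(32\sqrt{2d})$.

**Lemma 7.** *Let $t_j>0$ be finitely many numbers with $\sum_jt_j\le1$. There are maps $\varphi_j:\mathbb R^d\to\mathbb R^d_+$ such that $\varphi=(\varphi_j)_j$ is 1-Lipschitz, $\varphi(0)=0$, at most one $\varphi_j$ is nonzero at any point, and*

$$
\varphi_j([0,R]^d)\supset[0,\sigma t_j^{1/d}R]^d\qquad\forall R>0 .
$$

*Proof.* Round each $t_j^{1/d}$ down to a power of two. Cubes $\mathcal Q_j$ with these sides can be packed in $[1,2]^d$, by placing them on dyadic grids in decreasing order of size. The cubes $2^s\mathcal Q_j$, $s\in\mathbb Z$, then have disjoint interiors.

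For a cube $\mathcal Q$ with center $c$ and side $\ell$, define

$$
\psi_{\mathcal Q}(z)_l=\min\{(z_l-c_l)_+,\ \mathrm{dist}(z,\mathbb R^d\setminus\mathcal Q)\},\qquad l=1,\dots,d .
$$

Each coordinate is 1-Lipschitz and vanishes outside the interior of $\mathcal Q$. On $c+[0,\ell/4]^d$, the map equals $z-c$.

Set $\varphi_j=(2d)^{-1/2}\sup_s\psi_{2^s\mathcal Q_j}$, coordinatewise. Each $\varphi_j$ is $2^{-1/2}$-Lipschitz, and at most two indices contribute to any increment of $\varphi$. For the inclusion, use the $s$ with $2^{s+1}\le R<2^{s+2}$. ∎

We also need a weighted family of patterns, one of which avoids any given set of reading times. It comes from the usual random construction of covering designs.

**Lemma 8.** *Let $\pi\in(0,1)$. There is a finite family of sets $\omega\subset\{0,\dots,L-1\}$, with weights $t_\omega>0$ summing to at most 1, such that every $\Gamma\subset\{0,\dots,L-1\}$ is disjoint from some $\omega$ with*

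$$
t_\omega(1-\pi)^{-|\omega|}\ge\frac{\exp\big(L\,\mathrm{KL}(\min\{|\Gamma|/L,\pi\}\|\pi)\big)}{2(L+1)^3}.
$$

*Proof.* Allocate weight $1/(L+1)$ to each size $j=|\Gamma|$. If $j\ge\pi L$, use $\omega=\emptyset$.

Otherwise let $u=\lfloor j/\pi\rfloor$, so that $j\le u<L$. A uniformly random set of size $L-u$ avoids $\Gamma$ with probability $q=\binom uj/\binom Lj$. Draw $\lceil L/q\rceil$ such sets independently. Since $2^Le^{-L}<1$, some outcome contains a set avoiding each $\Gamma$ of size $j$. Sharing the allocation equally gives each set weight at least $q/(2L(L+1))$.

Finally,

$$
q(1-\pi)^{-(L-u)}=\frac{\Pr\{\mathrm{Bin}(u,\pi)=j\}}{\Pr\{\mathrm{Bin}(L,\pi)=j\}} .
$$

The numerator is at least $1/(u+1)$, because $j$ is a mode. The denominator is at most $e^{-L\,\mathrm{KL}(j/L\|\pi)}$. ∎

### B. Exactness of the Rate Region

**Theorem 2.** *Let $d\ge1$ be an integer and let $\rho\in[0,1]^m$ satisfy $I_d(\rho)>d\log(1/\alpha)$. Then every deterministic policy with rates at most $\rho$ fails on:*

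1. *some autonomous system with linear outputs that satisfies both (MS) and (LMI), and whose state and output dimensions may be much larger than $d$;*
2. *if $d\ge2$, some autonomous system on $\mathbb R^d$, with Lipschitz outputs, that satisfies (MS).*

*Proof of part 1.* Choose $\alpha'<\alpha$ with $I_d(\rho)>d\log(1/\alpha')$. Apply Lemma 8 to each $\pi_i$. Form all tuples $\omega=(\omega_1,\dots,\omega_m)$, with product weights $t_\omega$, and take $\varphi$ from Lemma 7 for these weights. Write $E_{\omega,j}=\{i:j\in\omega_i\}$ and $a(\omega)=\prod_ja(E_{\omega,j})$.

The state has blocks $z_{\omega,j}\in\mathbb R^d$ for $0\le j<L$. Block $(\omega,j)$ is output by the channels in $E_{\omega,j}$. The dynamics are

$$
\begin{aligned}
F(z)_{\omega,j+1}&=\alpha'a(E_{\omega,j})\,z_{\omega,j},\qquad j<L-1,\\
F(z)_{\omega,0}&=\varphi_\omega\Big(\max_{\omega'}\alpha'a(E_{\omega',L-1})\,z_{\omega',L-1}\Big),
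\end{aligned}
$$

with a coordinatewise maximum. This maximum is 1-Lipschitz in the stacked vector, so Lemma 6 applies. The set $\mathcal S$ of nonnegative states with at most one nonzero block is invariant.

Let $(\gamma_k)$ be the schedule that the policy produces on the zero run. Any run whose readings under $(\gamma_k)$ vanish produces the same schedule and the same estimates.

Call $R$ *attainable at time $lL$* if, for each $\zeta\in[0,R]^d$, some disturbance-free run with $|z_0|\le1$ has zero readings before $lL$ and has state $\varphi(\zeta)$, placed in the blocks $(\cdot,0)$, at time $lL$. Any small enough $R_0>0$ is attainable at time 0.

Suppose $R_l$ is attainable at time $lL$. Use Lemma 8 to choose a tuple $\omega$ that avoids the readings of window $l$. By Lemma 7, block $(\omega,0)$ can hold any point of $[0,\sigma t_\omega^{1/d}R_l]^d$, with the other blocks zero. This point passes through the blocks $(\omega,j)$ without being read. Hence

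$$
R_{l+1}=\sigma t_\omega^{1/d}(\alpha')^La(\omega)R_l
$$

is attainable at time $(l+1)L$.

Let $\rho^{(l)}$ be the vector of reading frequencies in window $l$. Since $a_i^d=(1-\pi_i)^{-1}$, Lemma 8 gives

$$
\log\frac{R_{l+1}}{R_l}\ge L\Big(\log\alpha'+\frac{I_d(\rho^{(l)})}d\Big)-O(\log L).
$$

The function $I_d$ is continuous, convex, and nonincreasing in each coordinate. Averaging over windows shows that $R_l$ grows exponentially, once $L$ is fixed large enough independently of the policy. States of norm proportional to $R_l$ thus receive the same estimate as the zero state, and the policy fails.

*Proof of part 2.* We fold this system into $\mathbb R^d$. Since $d\ge2$, there are invertible matrices $T_v$, one for each block $v$, whose cones $\mathcal C_v=T_v\mathbb R^d_+$ meet pairwise only at 0. Define

$$
\iota(z)=\sum_vT_vz_v,\qquad g(x)_v=\big(T_v^{-1}x-K\,\mathrm{dist}(x,\mathcal C_v)\mathbf 1\big)_+ .
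$$

If $g(x)_v\ne0$, then $\mathrm{dist}(x,\mathcal C_v)<\|T_v^{-1}\||x|/K$. For large $K$, this can hold for at most one $v$. So $g$ is a Lipschitz map into $\mathcal S$, and $g\circ\iota$ is the identity on $\mathcal S$.

Take $f=\iota\circ F\circ g$ and $h_i=C_ig$, where $C_i$ are the output matrices of part 1. Then $z_k=g(x_k)$ follows the system of part 1, with process disturbance at most $\mathrm{Lip}(g)|w_k|$. Run the estimator of Lemma 6 for $z_k$, and set $\hat x_{k+1}=\iota(F(\hat z_k))$. This proves (MS).

The map $\iota$ carries disturbance-free runs in $\mathcal S$ to disturbance-free runs with the same outputs and comparable norms. So the same policies fail. ∎

Together, Theorem 1 and part 2 determine the rate region for the class (MS) in every state dimension $n\ge2$, apart from its boundary.

### C. The Exponent under the LMI

Part 1 of Theorem 2 uses many outputs. We next fix their number.

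**Theorem 3.** *Let $m=1$. For each $d\ge1$ there is a constant $C_d$ with the following property. For every $\lambda\in(0,1)$, some autonomous system with $d$ scalar linear outputs satisfies (MS) and (LMI) for some $\alpha<1$, and every deterministic policy with rate at most $\rho<1-C_d(1-\lambda)^{d/2}$ fails on it.*

*Proof.* Put $a=a_1$, $q=\lfloor(\sigma a/4)^d/2\rfloor$, and $C_d=4(4/\sigma)^d\log_2(4/\sigma)$. If $q=0$, no rate satisfies the stated inequality, so assume $q\ge1$. Let $\alpha'=2^{-1/q}$. Apply Lemma 7 with $t_0=1/2$ and $t_1=\dots=t_q=1/(2q)$.

The state has blocks $z_1,\dots,z_q,z'_1,\dots,z'_q\in\mathbb R^d$, and the output is $z_1$. With $\zeta=\max(az_1,z'_1)$ and $z_{q+1}=0$, define the next state by

$$
z_j^+=\alpha'\max(z_{j+1},\varphi_j(\zeta)),\qquad (z'_j)^+=\alpha'z'_{j+1}\ \ (j<q),\qquad (z'_q)^+=\alpha'\varphi_0(\zeta).
$$

Lemma 6 applies with any $\alpha\in(\alpha',1)$.

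Use again the schedule of the zero run. Call $R$ *available at time $k$* if each $\zeta\in[0,R]^d$ occurs at time $k$ on a disturbance-free run with initial norm at most 1, zero readings through time $k$, and all blocks other than $z_1,z'_1$ zero at time $k$. Some $R_0>0$ is available at time 0, through $z'_1$. If $R$ is available at time $k$, there are two cases.

- The next unread time is $k+j$, with $j\le q$. Routing through $\varphi_j$ makes $a(\alpha')^j\sigma(2q)^{-1/d}R\ge2R$ available at time $k+j$.
- The next $q$ times are all read. Routing through $\varphi_0$ makes $\sigma R/4$ available at time $k+q$.

Along the resulting times $k$,

$$
\log(R/R_0)\ge\#\{\text{unread times in }(0,k]\}\,\log2-\frac kq\log\frac4\sigma .
$$

Since $q\ge(\sigma a/4)^d/4$, the right side tends to infinity when $1-\rho>C_da^{-d}$. ∎

For $d\ge3$ and $\lambda$ close to 1, we have $\lambda<1-C_d(1-\lambda)^{d/2}$. Thus the certified rate itself can be insufficient for every deterministic policy.

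### D. Schedules Fixed in Advance

**Proposition 1.**

1. *Assume (MS) or (LMI). Every periodic schedule whose rates satisfy $\prod_i(1-\lambda_i)^{1-\rho_i}>\alpha^2$ admits an estimator with $|x_k-\hat x_k|\le KN_k$, for some $K$ and $\mu<1$.*
2. *If $\prod_i(1-\lambda_i)^{1-\rho_i}<\alpha^2$, then on some system satisfying (MS) and (LMI), every deterministic policy with rates at most $\rho$ fails.*
3. *If $m=1$ and $(1-\lambda)^{1-\rho}<\alpha^2$, there is a system with three states and one scalar output that satisfies (MS) and (LMI) and has the following property. For every schedule fixed in advance with rate at most $\rho$, there is an input sequence for which every estimator fails.*

*Proof.* For part 1, let $E_j=[m]\setminus\gamma_j$. Choose a multiple $T$ of the period such that $c_1\alpha^Ta(\mathbf E)\le1/8$ over $T$ steps, and set $\mu=2^{-1/T}$. Use the estimator that minimizes $N_k$. If the bound holds at time $k-T$, Lemma 1 bounds the error at time $k$ by $(K/2+4c_1a(\mathbf E))N_k$. This is at most $KN_k$ for large $K$. Lipschitz continuity handles $k<T$.

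For part 2, note that $I_d(\rho)/d\to\sum_i(1-\rho_i)\log a_i$ as $d\to\infty$, and apply part 1 of Theorem 2.

For part 3, let $a=a_1$. Choose $\alpha''<\alpha$ with $\alpha''a^{1-\rho}>1$, and $\tau>0$ with $\alpha''+\sqrt2\tau<\alpha$. The state is $(\xi_1,\xi_2,\xi_3)$, the output is $\xi_1$, and

$$
\zeta=\alpha''\max(a\xi_1,\xi_2),\qquad \xi_1^+=\min(\zeta,\tau\xi_3),\qquad \xi_2^+=\zeta-\xi_1^+,\qquad \xi_3^+=u .
$$

Lemma 6 applies with $\alpha'=\alpha''+\sqrt2\tau$.

For $k\ge1$, use the input to set $\xi_{3,k}=0$ if time $k+1$ is read, and $\xi_{3,k}=a^k/\tau$ otherwise. The runs from $(0,0,0)$ and $(0,1,0)$ both give zero readings. On the first, $\zeta_k=0$. On the second, $\zeta_k=(\alpha'')^{k+1}a^{U_k}$, where $U_k$ counts the unread times in $[2,k]$. This tends to infinity. ∎

**Remark 4.** For any $\lambda\le1/2$ and $\alpha$ close enough to 1, part 3 shows that reading with period $\lfloor1/\lambda\rfloor$ fails although the LMI is feasible. On the same system, Theorem 1 gives a feedback scheduler that works for all inputs at the smaller rate $1-\sqrt{1-\lambda}$.

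**Remark 5.** The examples with linear outputs can be made smooth. Mollifying $f$ in the state preserves the hypothesis of Lemma 6 and changes $f$ by an arbitrarily small uniform amount, which a bounded process disturbance can cancel. All our converses concern worst-case guarantees. They do not rule out good average performance under a particular noise law.

## V. Conclusions

For globally Lipschitz systems, an exponential mean-square guarantee under Bernoulli arrivals yields a deterministic feedback schedule with an error bound on every run. It suffices to raise each loss probability to the power $d/2$. Under (MS), the region (1) is exact up to its boundary for $n\ge2$. Under the polytopic LMI, $d$ counts only the scheduled outputs, and the exponent is optimal as $\lambda\to1$. The exact region under the LMI for a fixed number of outputs remains open. So do the construction of an efficient scheduler and the question of whether the error gain in Theorem 1 can be made linear.
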